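# Coverage of Gaussian process credible intervals in regression discontinuity designs: the role of the variance ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent Bayesian model for regression discontinuity designs fits one squared exponential Gaussian process through the cut-off, adds a jump, and gives each side its own error variance. In simulations, its credible intervals cover even when treatment changes the slope of the regression function, which the prior rules out. We determine when this robustness holds, with the kernel amplitude, length-scale and error variances all learned and the prior mean known. Under a change of slope, coverage tends to the nominal level if the two error variances are equal, and to zero otherwise. In the first case we prove a Bernstein–von Mises theorem at rate $n^{-3/8}(\log n)^{-1/8}$. In the second the posterior is displaced by an explicit multiple of $(\log n/n)^{1/4}\log(\sigma_+/\sigma_-)$. We extend the results to higher derivatives and polynomial treatment interactions. Finally, we modify one step of the sampler and obtain nominal coverage for every variance ratio at the faster rate.

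## 1. Introduction

A regression discontinuity design (RDD) identifies a causal effect from the jump in the mean outcome at the threshold where treatment begins (Hahn et al., 2001). For samples made up of known sub-populations, Tao, Wang and Ruppert (2025), henceforth TWR, proposed a hierarchical Gaussian process model. Three of its features matter here. One smooth process describes both sides of the cut-off, each side has its own error variance, and the sub-populations share learned kernel parameters.

The first feature forces the two regression functions to have equal derivatives at the cut-off. TWR nevertheless find good coverage in a simulation with unequal slopes (their DGP2). In that simulation, the error variance happens to be the same on both sides. In this paper, we ask whether that matters.

It decides the outcome. With equal variances, a change of slope shortens the learned length-scale but contributes no first-order bias, and the intervals are asymptotically exact. With unequal variances, the likelihood weights the two sides differently and the cancellation is lost. Coverage then tends to zero, although the variances are correctly modeled and consistently estimated. We compute the bias exactly. We also find that matching slopes can destroy coverage, and that one sub-population can restore the coverage of another.

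The rest of this section reviews earlier work. Section 2 gives the model and main results, Section 3 modifies the sampler, and Section 4 discusses limitations. The appendix contains the proofs.

### 1.1. Background and literature review

Fitting one smooth curve plus a jump goes back, in the RDD literature, to the partially linear estimator of Porter (2003); see also Yu (2016) and Swartzentruber and Kaizar (2025). The cancellation of first-order bias under symmetric smoothing comes from that line of work. Those estimators use kernel smoothers without side-specific precision weights. Ghosh et al. (2025) construct bias-aware intervals when the treatment effect is linear in the running variable. Our modified sampler borrows the idea of Calonico et al. (2014) of tuning at one polynomial order and conducting inference at the next.

Branson et al. (2019) fit separate Gaussian processes on the two sides and prove posterior consistency. TWR prove consistency for their model when the common mean and the kernel are known. Neither result gives a limiting distribution or coverage. Regular semiparametric Bernstein–von Mises theorems (Castillo, 2012) do not apply, because the efficient information for the jump is zero.

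The closest coverage result for a learned squared exponential kernel is that of Hadji and Szabó (2021). They use a diagonal surrogate for the kernel in the white noise model, with fixed amplitude, and show that empirical Bayes $L^2$ credible balls fail to cover self-similar signals. We treat the kernel itself under a random design, learn its amplitude too, and obtain exact constants. This identifies a functional with exact coverage despite the oversmoothing that they describe.

Our constants come from a scalar Riemann–Hilbert problem. The exponent $\lambda$ below is familiar from orthogonal polynomials whose weight has a jump (Foulquié Moreno et al., 2011).

## 2. Model and methodology

We observe $(Y_{ij},Z_{ij})$ for $i=1,\dots,n$ in each of $J$ sub-populations, with $J$ fixed. A unit is treated when $Z_{ij}\ge0$. Let $h_a(z)=1_{\{z\ge0\}}z^a/a!$.

### 2.1. Model

For a fixed integer $q\ge0$, the working model is
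$$
\begin{aligned}
Y_{ij}&=f_j(Z_{ij})+\sum_{a=0}^q\beta_{ja}h_a(Z_{ij})+\epsilon_{ij},\\
f_j&\overset{iid}{\sim}{\rm GP}(g,K),\qquad K(x,y)=r^2e^{-(x-y)^2/(2\ell^2)}.
\end{aligned}\tag{1}
$$
The errors are independent, $N(0,\sigma_{+j}^2)$ for treated units and $N(0,\sigma_{-j}^2)$ for controls. The treatment effect is $\delta_j=\beta_{j0}$. TWR use $q=0$, and $q=1$ adds a treatment-by-slope interaction. As in their consistency theorem, $g$ is known, and we set $g=0$.

Let $\mathcal C_a$ consist of the functions on $[-1,1]$ that are infinitely differentiable on each side of $0$, up to the endpoints, and whose derivatives of order less than $a$ do not jump at $0$. Stars denote true values. We assume the following.

1. The $Z_{ij}$ are i.i.d. with a Lipschitz, strictly positive density $p$ on $[-1,1]$.
2. The data follow the first line of (1) with fixed $f_j^*\in\mathcal C_k$, where $k>q$. The jumps $\kappa_j$ of the $k$th derivatives of the $f_j^*$ at $0$ are not all zero.
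3. The parameters $r^2,\ell^{-2},\sigma_{\pm j}^2$ have independent half-Cauchy priors, as in TWR. Independently, $\beta$ has a bounded, continuous, positive prior density with a finite moment of some positive order.

Thus $k$ is the order of the first derivative of the conditional treatment effect at the cut-off that is nonzero and omitted from the model. The generic case is $k=q+1$.

### 2.2. Posterior distribution of $\delta$

The true variances enter through their log ratio and logarithmic mean,
$$
\lambda_j=\frac1{2\pi}\log\frac{\sigma_{+j}^{*2}}{\sigma_{-j}^{*2}},\qquad
\Lambda_j=\frac{\sigma_{+j}^{*2}-\sigma_{-j}^{*2}}{\log\sigma_{+j}^{*2}-\log\sigma_{-j}^{*2}},
$$
where $\Lambda_j$ is the common variance if $\lambda_j=0$. Define the Meixner–Pollaczek polynomials $P_a=P_a(\lambda)$, with $P_{-1}=0$, and a matrix $G=G(\lambda)$ by
$$
\sum_{a\ge0}P_as^a=\frac{e^{2\lambda\arctan s}}{1+s^2},\qquad
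G_{ab}=\frac{P_aP_b+P_{a-1}P_{b-1}}{a+b+1}\quad(0\le a,b\le k).
$$
Lemma 2 shows that $G$ is positive definite. With $G_q=(G_{ab})_{a,b\le q}$ and $w=(G_{ak})_{a\le q}$, put
$$
B(\lambda)=(G_q^{-1}w)_0,\qquad \Omega(\lambda)=(G_q^{-1})_{00},\qquad R(\lambda)=G_{kk}-w^TG_q^{-1}w.
$$

**Lemma 1.** *If $q=0$, then $B=P_k/(k+1)$ and $\Omega=1$. If $k=q+1$, then*
$$
(2k-1)!!\,B(\lambda)=
\begin{cases}
\lambda\prod_{i=2,4,\dots,k-1}(\lambda^2+i^2),&k\text{ odd},\\
-\prod_{i=1,3,\dots,k-1}(\lambda^2+i^2),&k\text{ even}.
\end{cases}
$$

Finally, let $\gamma=(2k+1)/(2k+2)$ and
$$
m_n=\Bigg(\frac{3(k+1)p(0)}{2J}\sum_{j=1}^J\frac{\kappa_j^2R(\lambda_j)}{\Lambda_j}\cdot\frac n{\log n}\Bigg)^{1/(2k+2)},\qquad
s_{nj}^2=\frac{\pi\Lambda_j\Omega(\lambda_j)\,m_n}{n\,p(0)}.
$$

**Theorem 1 (Length-scale and bias).** *Under Assumptions 1–3, for every $\eta>0$ the posterior probability of*
$$
\Big|\frac{m_n\ell}{\sqrt{2\gamma\log n}}-1\Big|<\eta,\qquad
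\max_j\big|m_n^k(\delta_j-\delta_j^*)-\kappa_jB(\lambda_j)\big|<\eta
$$
*tends to one in probability.*

The scale $m_n^{-k}$ exceeds $s_{nj}$ by a factor of order $(m_n\log n)^{1/2}$. Coverage therefore requires much more than a vanishing leading term.

**Theorem 2 (Bernstein–von Mises).** *Suppose Assumptions 1–3 hold. Let $\mathcal J$ contain every $j$ with $\kappa_j=0$ and, if $k$ is odd, every $j$ with $\lambda_j=0$. There are random variables $\hat\delta_j$ such that $\big((\hat\delta_j-\delta_j^*)/s_{nj}\big)_{j\in\mathcal J}\Rightarrow N(0,I)$ and*
$$
\Big\|\Pi\big((\delta_j)_{j\in\mathcal J}\in\cdot\mid Y,Z\big)-\bigotimes_{j\in\mathcal J}N(\hat\delta_j,s_{nj}^2)\Big\|_{TV}\to0\quad\text{in probability.}
$$

### 2.3. Coverage

**Corollary 1.** *Under Assumptions 1–3, the coverage of the equal-tailed $1-\alpha$ credible interval for $\delta_j$ tends to $1-\alpha$ if $j\in\mathcal J$. It tends to $0$ if $\kappa_jB(\lambda_j)\ne0$, even when the interval is widened by a fixed factor. If $k=q+1$, these two cases are exhaustive.*

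The first statement follows from Theorem 2. For the second, Theorem 1 puts both endpoints at $\delta_j^*+m_n^{-k}\{\kappa_jB(\lambda_j)+o_P(1)\}$. The third follows from Lemma 1. For a group with $\kappa_j\neq0$, the simplest cases are:

| Model | First omitted change | $B(\lambda)$ | Limiting coverage |
|---|---|---|---|
| $q=0$ | slope | $\lambda$ | $1-\alpha$ if $\sigma_+^*=\sigma_-^*$, otherwise $0$ |
| $q=0$ | curvature | $(2\lambda^2-1)/3$ | $0$ if $\lambda^2\ne1/2$ |
| $q=1$ | curvature | $-(1+\lambda^2)/3$ | $0$ |

With equal variances and unequal curvatures, the $q=0$ model therefore covers when the slopes differ and fails when they agree. Adding a slope interaction makes it fail in both cases.

Two further consequences concern several groups, with $q=0$ and $k=1$. A group whose slopes agree has nominal coverage whatever its curvatures and variances, because another group's change of slope shortens the shared length-scale. On the other hand, if $\delta_1^*=\delta_2^*$ and $\kappa_1\lambda_1>\kappa_2\lambda_2$, then $\Pi(\delta_1>\delta_2\mid Y,Z)\to1$. The posterior becomes certain of heterogeneity that does not exist.

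## 3. Computation

The sampler of TWR draws $\theta=(r,\ell,(\sigma_{\pm j})_j)$ from its marginal posterior and then draws $\delta$ given $\theta$. We change only the second step. Let $K_j$ and $\Sigma_j$ be the kernel matrix and error covariance of group $j$. Let $H_j$ be the $n\times2$ matrix with rows $(h_0(Z_{ij}),h_1(Z_{ij}))$.

1. Draw $\theta$ from its posterior under the model with $q=0$.
2. Set $V_j'=\sqrt n\,K_j+\Sigma_j$ and $U_j=(H_j^TV_j'^{-1}H_j)^{-1}$.
3. Independently for each $j$, let $\delta_j$ be the first coordinate of a draw from $N(U_jH_j^TV_j'^{-1}Y_j,\,U_j)$.

**Theorem 3.** *Suppose Assumptions 1–3 hold with $q=0$ and $k=1$. The law of these draws given the data satisfies the conclusion of Theorem 2 with $\mathcal J=\{1,\dots,J\}$ and with $s_{nj}^2$ replaced by*
$$
\sqrt{\frac53}\;\frac{1+4\lambda_j^2}{1+\lambda_j^2}\;s_{nj}^2 .
$$

The resulting intervals for effects and contrasts have nominal limiting coverage for all variance ratios. With equal variances, they are asymptotically $(5/3)^{1/4}\approx1.14$ times as long as the original intervals.

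## 4. Discussion

The robustness of model (1) to a change of slope rests on symmetric weighting at the cut-off. The failure under unequal variances develops slowly. For $J=1$, $q=0$ and $k=1$, the squared ratio of the bias to $s_{n1}$ is $\lambda^2m_n\log n/\{\pi(1+\lambda^2)\}$, so it may be hard to see in small samples. We have not run simulations.

Our limits are for a fixed data-generating process and are not uniform. When $k>q+1$, we do not decide coverage at zeros of $B$ that fall outside Theorem 2. Theorem 1 extends to an unknown common mean $g\sim{\rm GP}(0,\varrho K)$ with fixed $\varrho$ (Remark 1). We do not treat the full TWR hierarchy, in which $g$ has its own learned kernel.

## Appendix A. Proofs

**Notation.** We drop $j$ when working in one group and identify functions with their vectors of values at the design points. We write $|\cdot|$ for the Euclidean norm, $\|\varphi\|_n=|\varphi|/\sqrt n$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[-1,1]$. The Fourier transform is $\hat f(\xi)=\int f(z)e^{-i\xi z}dz$. Constants $c,C>0$ may change from line to line, and $n$ is large. Put
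$$
\tau=m_n\log n\asymp nm_n^{-2k-1},\qquad f_\beta=f^*+\sum_{a\le q}(\beta_a^*-\beta_a)h_a .
$$

**Standard inequalities.** On a fixed compact interval:

- A smooth function is uniformly within $C_Nd^{-N}$ of a polynomial of degree less than $d$, for every $N$ (Jackson).
- Such a polynomial satisfies $\|\rho'\|_2\le Cd^2\|\rho\|_2$ and $\|\rho\|_\infty\le Cd\|\rho\|_2$ (Markov, Nikolskii).
- For $b\ge1$, $\|\varphi'\|_2\le C_N(b\|\varphi\|_2+b^{1-N}\|\varphi^{(N)}\|_2)$ (interpolation).

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one each group's empirical distribution function is within $\Delta=n^{-1/2}(\log n)^{1/4}$ of the true one. We condition on such a design. Integration by parts gives, for $\varphi$ that is $C^1$ on each side of $0$,
$$
\Big|\|\varphi\|_n^2-\int|\varphi|^2p\Big|\le C\Delta\|\varphi\|(\|\varphi\|+\|\varphi'\|).\tag{2}
$$

**Spectral parameters.** Let $L=\log(\sqrt{2\pi}\,nr^2\ell)$ and, if $L>0$, let $m=\sqrt{2L}/\ell$. Then
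$$
nK(x,y)=\frac1{2\pi}\int S(\xi)e^{i\xi(x-y)}d\xi,\qquad S(\xi)=e^{L(1-\xi^2/m^2)}.
$$
For a fixed $M$, call $\theta$ *regular* if
$$
n^{1/M}\le m\le Mn^{1/4},\quad L\le M\log n,\quad e^{-L}\le Mm^{-2k-1},\quad |\sigma_{\pm j}^2/\sigma_{\pm j}^{*2}-1|\le n^{-1/4}.
$$
Then $L\asymp\log n$. Let $\Theta(M)$ be the set of regular $\theta$ with $M^{-1}\le m/m_n\le M$.

**Quadratic forms.** Let $V=K+\Sigma$, let $\sigma(z)=\sigma_\pm$ according to the side of $z$, and let $v=\sigma^2/p$. Let $\mathcal K$ be the operator on $L^2[-1,1]$ with kernel $nK$, and put $A=v+\mathcal K$, $\|u\|_A^2=\langle u,Au\rangle$ and $\|f\|_S^2=(2\pi)^{-1}\int|\hat f|^2/S$. The usual ridge regression identities are
$$
\begin{aligned}
Q_n(h)&:=n^{-1}h^TV^{-1}h=\min_f\{\|(h-f)/\sigma\|_n^2+\|f\|_S^2\},\\
Q(h)&:=\langle h,A^{-1}h\rangle=\min_f\{\|(h-f)/\sqrt v\|^2+\|f\|_S^2\}=\max_u\{2\langle u,h\rangle-\|u\|_A^2\}.
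\end{aligned}\tag{3}
$$
The same letters denote the associated bilinear forms. Let $\Gamma_n$ and $\Gamma$ be the Gram matrices, under $Q_n$ and $Q$, of
$$
\phi_a=m^{a+1/2}h_a\quad(a\le q),\qquad \phi_*=m^{k+1/2}f^*.
$$
Write $\Gamma_n^q$ for the block indexed by $0,\dots,q$, and $\Gamma_n^*=(Q_n(\phi_a,\phi_*))_{a\le q}$.

The generalized least squares estimator of $\delta$ is $\omega_\theta^TY$, where $\omega_\theta$ minimizes $\omega^TV\omega$ subject to $\omega^Th_a=1_{\{a=0\}}$ for $a\le q$. If $s_\theta^2$ denotes the minimum, then
$$
s_\theta^2=\frac mn[(\Gamma_n^q)^{-1}]_{00},\qquad \omega_\theta^Tf^*=m^{-k}[(\Gamma_n^q)^{-1}\Gamma_n^*]_0.\tag{4}
$$
Finally, $\mathcal L(\theta,\beta)$ is the density of all outcomes, with the $f_j$ integrated out, divided by their true density.

We first deduce the theorems from the lemmas in Section A.4.

### A.1. Proof of Theorem 1

Put $x=m/m_n$, $y=L/\log n$, and
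$$
t_j=(t_{j0},\dots,t_{jq},0,\dots,0,\kappa_j)\in\mathbb R^{k+1},\qquad t_{ja}=m^{k-a}(\beta_{ja}^*-\beta_{ja}).
$$
In each group, $f_\beta=m^{-k-1/2}(\phi_*+\sum_{a\le q}t_a\phi_a)$. Define
$$
F(x,y,t)=\frac{4J}{3\pi}xy+\frac{n}{\tau m_n^{2k+1}}\,x^{-2k-1}\sum_j\frac{p(0)}{\pi\Lambda_j}t_j^TG(\lambda_j)t_j ,
$$
which does not depend on $n$. By Lemmas 3 and 6, uniformly over $\theta\in\Theta(M)$ and all $\beta$,
$$
-2\tau^{-1}\log\mathcal L\ge F(x,y,t)-o_P(1)(1+|t|^2).\tag{5}
$$

The minimum of $F$ over the free coordinates of $t$ is attained only at $(t_{ja})_{a\le q}=-\kappa_jG_q^{-1}w$, evaluated at $\lambda_j$. By the definition of $m_n$, it equals
$$
\frac{4J}{3\pi}\Big(xy+\frac{x^{-2k-1}}{2k+2}\Big).
$$
Over $x>0$ and $y\ge\gamma$, this has the unique minimum $F_0=4J/(3\pi)$ at $(1,\gamma)$.

Consider the set on which $m-m_n$ and $L-(2k+1)\log m_n-\log\log n$ lie in $[0,1]$, all $|\sigma_{\pm j}^2/\sigma_{\pm j}^{*2}-1|\le1/n$, and $\beta$ is within $1/n$ of its minimizing value. Its prior mass is at least $n^{-C}$. On it $m^{2k+1}e^{-L}\to0$, so Lemmas 3 and 6 give $-2\tau^{-1}\log\mathcal L=F_0+o_P(1)$. Hence
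$$
\int\mathcal L\,d\Pi\ge\exp\{-\tau(F_0+o_P(1))/2\}.\tag{6}
$$

Lemma 7 now shows that the posterior concentrates on some $\Theta(M)$. There $x$ lies in a compact subset of $(0,\infty)$, $\gamma-o(1)\le y\le M$, and $F\ge c|t|^2$. Outside any fixed neighborhood of the minimizer, (5) therefore gives $\mathcal L\le e^{-\tau(F_0+c)/2}$ with probability tending to one. Comparing with (6), under the posterior
$$
m/m_n\to1,\qquad L/\log n\to\gamma,\qquad t_{j0}\to-\kappa_jB(\lambda_j).\tag{7}
$$
Since $\ell=\sqrt{2L}/m$, this proves the theorem. ∎

**Remark 1.** If $g\sim{\rm GP}(0,\varrho K)$, the joint covariance lies between the block diagonal matrices with blocks $K_j+\Sigma_j$ and $(1+\varrho J)K_j+\Sigma_j$. Multiplying $K$ by a constant changes $L$ and $m$ by factors $1+o(1)$. Sandwiching the determinant and the quadratic form separately thus gives (5) and (6). The same sandwich gives the eigenvalue and quadratic form bounds used in Lemma 7, so Theorem 1 holds unchanged.

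### A.2. Proof of Theorem 2

By (7), the posterior concentrates on deterministic sets $\Theta_n\subset\Theta(M)$ on which $m/m_n\to1$ and $L/\log n\to\gamma$ uniformly. Fix $\theta_n\in\Theta_n$.

Given $\theta$, the posterior density of $\beta$ is proportional to its prior density times a Gaussian density centered at the generalized least squares estimator $\hat\beta_\theta$. By Lemma 3, the Gaussian covariance is $O(m^{2q+1}/n)=o(1)$. Since $\mathcal L(\theta,\hat\beta_\theta)\ge\mathcal L(\theta,\beta^*)$, Lemmas 3 and 6 give $t=O_P(1)$ at $\hat\beta_\theta$. Thus $\hat\beta_\theta\to\beta^*$ in probability, uniformly on $\Theta_n$.

The prior density is bounded, continuous and positive, so it can be dropped at a total variation cost that is uniformly $o_P(1)$. The $\delta_j$ are then conditionally independent, with laws
$$
N\big(\delta^*+\omega_\theta^Tf^*+\omega_\theta^T\epsilon,\ s_\theta^2\big).
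$$
For $j\in\mathcal J$, Lemma 4 gives
$$
|\omega_\theta^Tf^*|/s_{nj}\le C\tau^{1/2}(L/m+n^{-1/5})\to0,
$$
because $\tau\le Cn^{1/4}\log n$. Set $\hat\delta_j=\delta_j^*+\omega_{\theta_n}^T\epsilon$. By Lemma 8, $s_\theta/s_{nj}\to1$ and $(\omega_\theta-\omega_{\theta_n})^T\epsilon=o_P(s_{nj})$ uniformly, and the independent Gaussian variables $\hat\delta_j-\delta_j^*$ have variances $(1+o(1))s_{nj}^2$. Averaging over the posterior of $\theta$ finishes the proof. ∎

### A.3. Proof of Theorem 3

For $\theta\in\Theta_n$, multiplying $K$ by $\sqrt n$ gives $L'=L+\frac12\log n$. Since $\gamma=3/4$,
$$
m'/m_n\to\sqrt{5/3},\qquad e^{-L'}\le Cm_n^{-3}n^{-1/2}\le Cm_n^{-5}.
$$
The new parameter is therefore regular for $k=2$. Lemmas 3 and 8 use neither $m_n$ nor the condition $\kappa\ne0$. We apply them with $q=1$, $k=2$, and $f^*-\kappa h_1\in\mathcal C_2$ in place of $f^*$.

By (4), the bias is $O(m_n^{-2})=o(s_{nj})$. For $q=1$, direct inversion gives $\Omega=(1+4\lambda^2)/(1+\lambda^2)$. Lemma 8 now gives the stated variance, and we conclude as in Section A.2. ∎

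### A.4. Lemmas

Let $v_\pm=\sigma_\pm^{*2}/p(0)$, and let $v_0$ equal $v_+$ on $[0,\infty)$ and $v_-$ on $(-\infty,0)$. For regular $\theta$,
$$
|v(z)-v_0(z)|\le C(|z|+1/m).\tag{8}
$$
The first lemma finds the residual $\psi_a$ of the best approximation to $h_a$, in $L^2(1/v_0)$, by functions with frequencies in $[-1,1]$.

**Lemma 2.** *There are real $u_a\in L^2(\mathbb R)$ with $\hat u_a=0$ on $(-1,1)$ such that $\psi_a=v_0u_a$ has a bounded Fourier transform, equal to $(i\xi)^{-a-1}$ for $|\xi|>1$. For $|\xi|>1$,*
$$
\hat u_a(\xi)=\frac{E_a(i\xi)}{\sqrt{v_+v_-}\,(i\xi)^{a+1}}\Big(\frac{\xi-1}{\xi+1}\Big)^{i\lambda},\tag{9}
$$
*where $E_a$ is the Taylor polynomial of order $a$ of $E(s)=e^{2\lambda\arctan s}$. Moreover,*
$$
\int\psi_a\psi_b/v_0=\frac{p(0)}{\pi\Lambda}G_{ab}.
$$

*Proof.* If $\lambda=0$, define $u_a$ by (9) and use Plancherel's identity with $P_a(0)=\cos(\pi a/2)$. Otherwise let
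$$
\Phi_a(s)=\frac{1-E_a(s)/E(s)}{(v_+-v_-)s^{a+1}}
$$
on the plane slit along $\{i\xi:|\xi|\ge1\}$. The singularity at $0$ is removable and $|{\rm Re}\arctan s|\le\pi/2$. Hence $\Phi_a$ is analytic and $|\Phi_a(s)|\le C/(1+|s|)$.

By the Paley–Wiener theorem, there is $u_a\in L^2(\mathbb R)$ with
$$
\Phi_a(s)=\int_0^\infty u_ae^{-sx}dx\quad({\rm Re}\,s>0),\qquad
\Phi_a(s)=-\int_{-\infty}^0u_ae^{-sx}dx\quad({\rm Re}\,s<0).
$$
It is real because $\Phi_a$ is real on the real axis. If $\Phi_a^\pm$ are the limits at $i\xi$ from the right and left, then $\hat u_a=\Phi_a^+-\Phi_a^-$ and $\hat\psi_a=v_+\Phi_a^+-v_-\Phi_a^-$. On the slits,
$$
1/E^\pm=e^{\mp\pi\lambda}\Big(\frac{\xi-1}{\xi+1}\Big)^{i\lambda},\qquad v_\pm e^{\mp\pi\lambda}=\sqrt{v_+v_-}.
$$
This proves the claims about the Fourier transforms.

Plancherel's identity and the residue theorem on the slit plane give
$$
\int u_a\psi_b=\frac1{2\pi}\int_{|\xi|>1}(\Phi_a^+-\Phi_a^-)(-i\xi)^{-b-1}d\xi=(-1)^b[s^b]\Phi_a,\tag{10}
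$$
where $[s^b]$ extracts a Taylor coefficient. From $(1+s^2)E'=2\lambda E$ and $E'=2\lambda\sum P_as^a$,
$$
2\lambda E_a-(1+s^2)E_a'=2\lambda s^a(P_a-P_{a-1}s).
$$
Consequently
$$
(1-E_a/E)'=2\lambda s^a(P_a-P_{a-1}s)\sum_bP_b(-s)^b.
$$
Thus (10) equals $2\lambda G_{ab}/(v_+-v_-)=p(0)G_{ab}/(\pi\Lambda)$. The $\psi_a$ are linearly independent, so $G$ is positive definite. ∎

**Lemma 3.** *The following hold uniformly over regular $\theta$.*

*(i) If $\rho\in\mathcal C_a$ and $a\le k$, then $Q(\rho)\le Cm^{-2a-1}$. The constant depends on $\rho$ only through bounds on finitely many derivatives, and on $v$ only through a lower bound.*

*(ii) $\Gamma_n=\Gamma+O(n^{-1/5})$.*

*(iii) For a unit vector $x=(x_0,\dots,x_q,x_*)$ and $t=(x_0,\dots,x_q,0,\dots,0,\kappa x_*)\in\mathbb R^{k+1}$,*
$$
-CL^{-1/2}\le x^T\Gamma_nx-\frac{p(0)}{\pi\Lambda}t^TGt\le CL^{-1/2}+Cx_*^2m^{2k+1}e^{-L}.
$$

*Proof.* Extend the functions involved to compactly supported functions on $\mathbb R$ that are smooth away from $0$. We use
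$$
\int_{|\xi|\le m}\frac1S+\int_{|\xi|>m}S\le\frac{Cm}L,\qquad
\int_{|\xi|\le m}\frac{(1+|\xi|)^{-2a-2}}{S}\le C\Big(e^{-L}+\frac{m^{-2a-1}}L\Big).\tag{11}
$$
The second bound follows by splitting at $|\xi|=m/\sqrt L$ and $|\xi|=m/2$.

(i) We have $|\hat\rho|\le C(1+|\xi|)^{-a-1}$. Take $\hat f=\hat\rho1_{[-m,m]}$ in (3) and use (11).

(ii) Let $h=\sum x_a\phi_a+x_*\phi_*$ and $\varphi=h-f$. For fixed $N$, $\|f^{(N)}\|\le m^Ne^{L/2}\|f\|_S$ and $\|h^{(N)}\|\le C_Nm^{k+1/2}$. Interpolation on each side of $0$, with $b=n^{0.28}$ and $N$ large, gives
$$
\|\varphi'\|\le Cn^{0.28}(\|\varphi\|+\|f\|_S+1).
$$
By (2), the two minimands in (3) differ by at most $n^{-1/5}$ times one plus the second minimand. Since $Q(h)\le C$, we get $Q_n(h)=Q(h)+O(n^{-1/5})$.

(iii) By (ii), it suffices to bound $Q(h)$. Let $\psi(z)=m^{1/2}\sum t_a\psi_a(mz)$. Integration by parts gives, for $|\xi|\ge1$,
$$
\hat h(\xi)=\sum_at_am^{a+1/2}(i\xi)^{-a-1}+O(m^{k+1/2}|\xi|^{-k-2}).
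$$
By Lemma 2, therefore,
$$
\int_{|\xi|>m}|\hat h-\hat\psi|^2\le Cm^{-2},\qquad|\hat\psi|^2\le C/m,\qquad
\mathcal E:=\int\psi^2/v_0=\frac{p(0)}{\pi\Lambda}t^TGt.
$$

Define $\tilde u_a$ by multiplying (9) by a smooth even cut-off that equals one for $1+2/L\le|\xi|\le L$ and vanishes outside $1+1/L\le|\xi|\le2L$. The $N$th derivative of the product has $L^2$ norm $O(L^N)$. Hence $u(z)=m^{1/2}\sum t_a\tilde u_a(mz)$ satisfies, for every $N$,
$$
\int(u-\psi/v_0)^2\le C/L,\qquad\int_{|z|>m^{-1/2}}u^2\le C_N(L^2/m)^N.\tag{12}
$$
Also $\hat u=0$ on $[-m,m]$ and $|\hat u|^2\le C/m$.

For the upper bound, take $\hat f=(\hat h-\hat\psi)1_{[-m,m]}$. Then $\|h-f-\psi\|\le C/m$. By (8) and (12), $\|\psi/\sqrt v\|^2=\mathcal E+O(1/L)$. By (11), $\|f\|_S^2\le C/L+Cx_*^2m^{2k+1}e^{-L}$.

For the lower bound, insert $u1_{[-1,1]}$ in the maximum in (3). Since $S\le n^M$, (8) and (12) give
$$
Q(h)\ge2\int_{\mathbb R}uh-\int_{\mathbb R}u^2v_0-\frac1{2\pi}\int|\hat u|^2S-Cm^{-1/2}.
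$$
The first two integrals are $\mathcal E+O(L^{-1/2})$, and the third is $O(1/L)$ by (11). ∎

**Lemma 4.** *Suppose that $\kappa=0$, or that $\lambda=0$ and $k$ is odd. Uniformly over regular $\theta$,*
$$
|\omega_\theta^Tf^*|\le Cm^{-k}(L/m+n^{-1/5}).
$$

*Proof.* Fix $a<k$ and let $u=A^{-1}h_a$, so $\|u\|_A\le Cm^{-a-1/2}$. We have $A(zu)=zh_a+[\mathcal K,z]u$. The commutator has a Fourier multiplier of modulus $|S'|\le C(L/m)(1+S)$. Pairing with $zu$ and applying Cauchy–Schwarz and Lemma 3(i) gives
$$
\|zu\|_A\le Q(zh_a)^{1/2}+C(L/m)\|u\|_A\le CLm^{-a-3/2}.\tag{13}
$$

We first show that
$$
|Q(h_a,\rho)|\le CLm^{-a-k-2}\qquad\text{for fixed }\rho\in\mathcal C_{k+1}.\tag{14}
$$
Choose $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and write $\rho=\rho(0)\chi+z\rho_1$ with $\rho_1\in\mathcal C_k$. The bound $|\langle u,z\rho_1\rangle|\le\|zu\|_AQ(\rho_1)^{1/2}$ handles the second term.

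The function $e^{-L}\mathcal K\chi$ is the convolution of $\chi$ with the $N(0,\ell^2)$ density. It equals $\chi-\ell^2\chi_\ell$, where each derivative of $\chi_\ell$ is bounded uniformly in $\ell$. Hence
$$
\langle u,\chi\rangle=e^{-L}\langle h_a-vu,\chi\rangle+\ell^2Q(h_a,\chi_\ell)=O(e^{-L}+\ell^2m^{-a-k-1}).
$$
This proves (14), because $\ell^2=2L/m^2$ and $2k+1\ge a+k+2$.

Next we show that if $\lambda=0$, $a<b\le k$ and $a+b$ is odd, then
$$
|Q(h_a,h_b)|\le CLm^{-a-b-2}.\tag{15}
$$
Define $A_0$ and $Q_0$ with the constant $v_0$ in place of $v$. Lemma 3(i) and (14) hold for $Q_0$ by the same proofs. The resolvent identity, (8) and (13) give
$$
|Q(h_a,h_b)-Q_0(h_a,h_b)|=|\langle(v_0-v)u,A_0^{-1}h_b\rangle|\le CLm^{-a-b-2}.
$$
Reflection about $0$ preserves $Q_0$ and sends $h_a$ to $(-1)^a(\bar h_a-h_a)$, where $\bar h_a=z^a/a!$. Since $a+b$ is odd,
$$
2Q_0(h_a,h_b)=Q_0(h_a,\bar h_b)+Q_0(\bar h_a,h_b-\bar h_b).
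$$
The first term is bounded by (14). The second is $O(m^{-k-b-1})$ by Cauchy–Schwarz and Lemma 3(i). This proves (15).

Now apply (14) to $f^*-\kappa h_k$ and use Lemma 3(ii). If $\kappa=0$, every entry of $\Gamma_n^*$ is $O(L/m+n^{-1/5})$. In the other case, (15) gives this bound for the even-indexed entries of $\Gamma_n^*$ and for the entries of $\Gamma_n^q$ whose indices have opposite parity. By Lemma 3, $\Gamma_n$ and $(\Gamma_n^q)^{-1}$ are bounded, so (4) gives the result. ∎

**Lemma 5.** *Suppose $L\ge\frac12\log n$ and $m\le n^{0.49}$, and fix $c>0$.*

*(i) If $d\log\{d/(5em)\}\ge13L$, every $f$ is within $n^{-5}\|f\|_S$ of a polynomial of degree less than $d$, uniformly on $[-1,1]$. Moreover, $y^TKy\le n^{-10}|y|^2$ for all $y\in\mathbb R^n$ orthogonal to these polynomials. The condition holds whenever $d\ge5e^2m+13L$.*

*(ii) $\log\det(I+cK)\ge\frac4{3\pi}Lm-Cm$.*

*(iii) Uniformly on $\Theta(M)$, $\log\det(I+cK)=\frac4{3\pi}Lm+o(\tau)$.*

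*Proof.* (i) By Cauchy–Schwarz, the frequencies $|\xi|>5m$ contribute at most $\sqrt m\,e^{-12L}\|f\|_S$ to $|f|$. The rest of $f$ has Taylor remainder at most $(5em/d)^d\sqrt{2m}\,e^{L/2}\|f\|_S$. The sum is below $n^{-5}\|f\|_S$. For the second claim, use $y^TKy=n^{-1}\sup_{\|f\|_S\le1}(y^Tf)^2$.

(ii) Let $b_\xi=(e^{i\xi Z_l})_{l\le n}$, and let $\dagger$ denote the conjugate transpose. Then
$$
K=\frac1\pi\int_0^\pi K_\zeta\,d\zeta,\qquad K_\zeta=\frac1{2n}\sum_{\xi\in\zeta+\pi\mathbb Z}S(\xi)b_\xi b_\xi^\dagger.
$$
For fixed $\zeta$, the exponentials with $|\xi|\le m$ are orthogonal on $[-1,1]$, and their linear combinations satisfy $\|\varphi'\|\le m\|\varphi\|$. By (2), the Gram matrix of the corresponding $b_\xi$ is at least $c'nI$. Concavity of $\log\det$ now gives
$$
\log\det(I+cK)\ge\frac1\pi\int_{-m}^m\log(c''S)=\frac4{3\pi}Lm-Cm.
$$

(iii) Fix $\eta>0$ and periodize the kernel with period $2+\eta$. The entries of $K$ change by $O(r^2e^{-\eta^2/(2\ell^2)})$, which is smaller than every power of $n$. By Poisson summation, the periodized matrix is $\{n(2+\eta)\}^{-1}\sum S(\xi)b_\xi b_\xi^\dagger$, summed over $\xi\in2\pi\mathbb Z/(2+\eta)$. Sylvester's identity and Hadamard's inequality give
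$$
\log\det(I+cK)\le1+\sum_\xi\log(1+cS(\xi))=\frac{2+\eta}{2}\cdot\frac4{3\pi}Lm+O(m).
$$
Let $\eta\downarrow0$ and combine with (ii). ∎

**Lemma 6.** *Uniformly over $\theta\in\Theta(M)$ and all $\beta$,*
$$
-2\log\mathcal L=W+\frac{4J}{3\pi}Lm+(1+o_P(1))\sum_jnQ_n(f_\beta)+o_P(\tau).
$$
*Here $W\ge-O_P(1)$ uniformly, and $W=O_P(1)$ uniformly when all $|\sigma_{\pm j}^2/\sigma_{\pm j}^{*2}-1|\le1/n$.*

*Proof.* Let $W$ be the sum over groups of $\log\det(\Sigma\Sigma_*^{-1})+\epsilon^T(\Sigma^{-1}-\Sigma_*^{-1})\epsilon$. It is minus twice the log likelihood ratio for $2J$ normal variances, so it has the stated properties. Each group also contributes
$$
\log\det(I+\Sigma^{-1}K)+(f_\beta+\epsilon)^TV^{-1}(f_\beta+\epsilon)-\epsilon^T\Sigma^{-1}\epsilon.
$$
Lemma 5(iii) evaluates the determinant.

Choose $d\asymp m_n$ so that Lemma 5(i) applies throughout $\Theta(M)$. Let $\epsilon_1$ be the projection of $\epsilon$ on the vectors that are polynomials of degree less than $d$ on each side of $0$. This space is invariant under $\Sigma$ and does not depend on $\theta$. Thus $|\epsilon_1|^2=O_P(m_n)$, and $y=\Sigma^{-1}(\epsilon-\epsilon_1)$ is orthogonal to the space, with $|y|^2=O_P(n)$.

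Substituting $\epsilon-\epsilon_1=Vy-Ky$, the two quadratic terms become
$$
|V^{-1/2}(f_\beta+\epsilon_1-Ky)|^2+2y^Tf^*-y^TKy-\epsilon_1^T\Sigma^{-1}\epsilon_1.
$$
Jackson's inequality gives $y^Tf^*=o_P(1)$, and Lemma 5(i) gives $|V^{-1/2}Ky|^2\le y^TKy=o_P(1)$. The display therefore equals
$$
\big(\sqrt{nQ_n(f_\beta)}+O_P(\sqrt{m_n})\big)^2+O_P(m_n).
$$
Since $m_n=o(\tau)$, the lemma follows. ∎

**Lemma 7.** *If $\int\mathcal L\,d\Pi\ge e^{-C_0\tau}$ with probability tending to one, then $\Pi(\Theta(M)\mid Y,Z)\to1$ in probability for some $M$.*

*Proof.* *Step 1: reduction to a deterministic bound.* Let $\mathcal F$ be the set on which $|\beta|\le e^{C_1\tau}$ and the logarithms of all hyperparameters are at most $C_1\tau$ in absolute value. For large $C_1$, $\Pi(\mathcal F^c)\le e^{-(C_0+1)\tau}$. By Markov's inequality, the posterior mass of $\mathcal F^c$ vanishes.

Let $\nu_i$ be the eigenvalues of $\Sigma_*^{-1/2}V\Sigma_*^{-1/2}$. The Gaussian affinity formula gives $\mathbb E\sqrt{\mathcal L}=e^{-\mathcal B}$, where
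$$
\mathcal B=\sum_j\Big\{\frac14f_\beta^T(V+\Sigma_*)^{-1}f_\beta+\frac12\sum_i\log\frac{1+\nu_i}{2\sqrt{\nu_i}}\Big\}.
$$
With probability tending to one $|Y|\le n$. The gradient of $\log\mathcal L$ in $\beta$ and the log hyperparameters is then at most $e^{C\tau}$ on $\mathcal F$. Hence $\mathcal F\cap\{\mathcal B>C_3\tau\}$ contains a deterministic net of at most $e^{C_2\tau}$ points that approximates $\log\mathcal L$ within $1$, with $C_2$ independent of $C_3$.

For large $C_3$, Markov's inequality for $\sqrt{\mathcal L}$ and a union bound give $\mathcal L\le e^{-(C_0+1)\tau}$ on this set, with probability tending to one. It remains to show that every point of $\mathcal F$ with $\mathcal B\le C_3\tau$ has $\theta\in\Theta(M)$.

*Step 2: the amplitude.* Since $V\succeq\Sigma$, at least $cn$ of the $\nu_i$ are at least $\sigma_+^2/\sigma_+^{*2}$. If this ratio exceeded $1+n^{-1/4}$, we would have $\mathcal B\ge c\sqrt n\gg\tau$. The same argument applies to $\sigma_-$.

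Consider a group with $\kappa\ne0$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of its matrix $K$. The bound on $\mathcal B$ implies
$$
\sum_i\log_+(c\mu_i)\le C\tau,\qquad f_\beta^T(K+I)^{-1}f_\beta\le C\tau.\tag{16}
$$
As $f^*$ is not in the span of $h_0,\dots,h_q$, we have $|f_\beta|^2\ge cn$. Bounding $\mu_1$ by the largest row sum of $K$,
$$
cn/\tau\le\mu_1\le Cr^2n(\ell+\Delta).\tag{17}
$$
In particular $r^2(1+n\ell)\ge c/(\tau\Delta)\to\infty$.

Suppose $\ell\le n^{-1/3}$. Take $N\asymp n^{0.3}$ intervals of length $n^{-0.3}$, separated by the same distance. By the pigeonhole principle, each contains a cluster of $b=\lceil cn\ell\rceil$ design points of diameter at most $\ell$. On the normalized indicators of these clusters, $K$ has diagonal entries at least $r^2be^{-1/2}$ and off-diagonal entries at most $r^2b\exp(-n^{1/15}/2)$. So $\mu_N\ge r^2b/2\to\infty$, which contradicts (16) because $N\gg\tau$.

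Thus $\ell>n^{-1/3}$, and (17) gives $e^{-L}\le C\tau/n\le Cm_n^{-2k-1}$. On $\mathcal F$ it follows that $\frac12\log n\le L\le C\tau$ and $m\le n^{0.49}$.

*Step 3: an upper bound for $m$.* By Lemma 5(i), all but $C(m+L)$ eigenvalues of $K$ are at most $n^{-10}$. So (16) gives $\log\det(I+cK)\le C\tau+Cm$. Lemma 5(ii) yields
$$
Lm\le C\tau,\qquad m\le Cm_n.\tag{18}
$$
In every group, Weyl's inequality now shows that at least $cn-C\tau$ of the $\nu_i$ are at most $\sigma_+^2/\sigma_+^{*2}+Cn^{-10}$. As in Step 2, this forces $\sigma_+^2/\sigma_+^{*2}\ge1-n^{-1/4}$, and likewise for $\sigma_-$.

*Step 4: polynomial approximation.* We claim that there is $c_2>0$ with the following property. For any fixed $c_1>0$, $d=\lfloor c_1m_n\rfloor$ and large $n$,
$$
\|f_\beta-\rho\|_n\ge c_2d^{-k-1/2}\tag{19}
$$
for all $\beta$ and all polynomials $\rho$ of degree less than $d$.

By Jackson's inequality, $\varphi=f_\beta-\rho$ is uniformly within $n^{-5}$ of a polynomial of degree less than $d$ on each side of $0$. Since $d^2\Delta\to0$, the Markov and Nikolskii inequalities and (2) give
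$$
\|\varphi\|\le C(\|\varphi\|_n+n^{-5}),\qquad\|\varphi\|_\infty\le Cd(\|\varphi\|+n^{-5}).
$$

Let $D=1+|\beta-\beta^*|$, and let $\eta_0,\dots,\eta_k$ be the jumps at $0$ of the derivatives of $f_\beta(\sin x)$. They are a fixed invertible triangular transform of the jumps of $f_\beta$, so $|\eta_b|\ge cD$ for some $b\le k$. On $\mathbb R$, $f_\beta(\sin x)$ equals a polynomial plus $\sum_a\eta_ah_a(x)+O(D|x|^{k+1})$.

Choose a Schwartz function $u$, depending only on $b$ and $k$, with $\hat u=0$ on $[-1,1]$ and $\int uh_a=1_{\{a=b\}}$ for $a\le k$. This is possible because the functions $\xi^{-a-1}$ are linearly independent on $|\xi|>1$. It annihilates polynomials and $\rho(\sin(x/d))$, so
$$
\int u(x)\varphi(\sin(x/d))\,dx=\eta_bd^{-b}+O(Dd^{-k-1}).
$$
The right side has modulus at least $cd^{-k}$. Splitting the left side at $|x|=d$ bounds it by $Cd^{1/2}\|\varphi\|+Cd^{-1}\|\varphi\|_\infty$. This proves (19).

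*Step 5: a lower bound for $m$.* By (16) and the ridge identity, some $f$ satisfies
$$
\|f_\beta-f\|_n^2+\|f\|_S^2\le Cm_n^{-2k-1}.
$$
For small enough $c_1$, this and (19) are incompatible with the conclusion of Lemma 5(i). Hence
$$
d\log\{d/(5em)\}<13L.\tag{20}
$$

Suppose $m<d/(5e^2)$. Then $L>d/13$, and (18) gives $m\le C\log n$. Returning to (20), we get $L\ge c\tau$ and, since $L\le C\tau$, also $m\ge n^{-C}$. Therefore $1\le\ell\le n^C$ and $r^2\ge e^{c\tau}$. The expansion
$$
K(x,y)=r^2e^{-(x^2+y^2)/(2\ell^2)}\sum_{i\ge0}\frac{(xy/\ell^2)^i}{i!}
$$
shows that $\mu_N\ge c_Nr^2\ell^{-2N}\ge e^{c\tau/2}$ for every fixed $N$ and large $n$. For large $N$ this contradicts (16).

Thus $m\ge cm_n$, and (18) gives $L\le C\log n$. All the conditions defining $\Theta(M)$ now hold. ∎

**Lemma 8.** *Uniformly over regular $\theta$,*
$$
s_\theta^2=\frac{\pi\Lambda\Omega(\lambda)m}{np(0)}\big(1+O(L^{-1/2})\big),\qquad{\rm var}(\omega_\theta^T\epsilon)=(1+o(1))s_\theta^2.\tag{21}
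$$
*Let $\Theta_n$ be sets of regular parameters whose diameter in the coordinates $(\log L,\log\ell,\log\sigma_\pm)$ tends to zero, and let $\theta_n\in\Theta_n$. Then*
$$
\sup_{\theta\in\Theta_n}|(\omega_\theta-\omega_{\theta_n})^T\epsilon|=o_P(s_{\theta_n}).
$$

*Proof.* The first claim follows from (4) and Lemma 3(iii) with $x_*=0$. If $\theta'$ is obtained by halving $K$, it is regular for a larger $M$, and
$$
(1+o(1))s_\theta^2=s_{\theta'}^2\le s_\theta^2-\tfrac12\omega_\theta^TK\omega_\theta.
$$
So $\omega_\theta^TK\omega_\theta=o(s_\theta^2)$, which proves the second claim.

Now let $\theta,\theta'$ be at a small distance $\eta$, with $L'\ge L$, $\ell'\le\ell$ and $\sigma_\pm'\ge\sigma_\pm$. Primes here refer to $\theta'$. Then $V'\succeq V$, and the minimizing property of $\omega_\theta$ gives
$$
c|\omega_{\theta'}-\omega_\theta|^2\le(\omega_{\theta'}-\omega_\theta)^TV(\omega_{\theta'}-\omega_\theta)\le s_{\theta'}^2-s_\theta^2.\tag{22}
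$$
If $\eta\ge L^{-3/2}$, (21) bounds the right side by $Cs_\theta^2(\eta+L^{-1/2})\le Cs_\theta^2\eta^{1/3}$.

If $\eta<L^{-3/2}$, use $0\le\log(S'/S)\le CL\eta(1+\xi^2/m^2)$. It gives $S'\le(1+CL\eta)S$ for $|\xi|\le2m$. The remaining frequencies contribute at most $CL\eta\,me^{-2L}\le CL\eta$ to the trace of $K'-K$. Hence $V'\preceq(1+CL\eta)V$, and the right side of (22) is again at most $Cs_\theta^2\eta^{1/3}$.

Any two points of $\Theta_n$ can be compared in this way with the point having the larger $L$, the smaller $\ell$ and the larger $\sigma_\pm$. The Gaussian process $\omega_\theta^T\epsilon/s_{\theta_n}$ therefore has increments with standard deviation at most $C\eta^{1/6}$ at distance $\eta$. Its index set lies in $\mathbb R^4$ and has vanishing diameter. Dudley's entropy bound proves the last claim. ∎

### A.5. Proof of Lemma 1

The case $q=0$ follows from $G_{00}=1$ and $G_{0k}=P_k/(k+1)$. For $k=q+1$ we may assume $\lambda\ne0$, by continuity. We use the classical continued fraction (Olver et al., 2010, §4.25)
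$$
e^{2\lambda\arctan(1/z)}=1+\cfrac{2\lambda}{z-\lambda+\cfrac{\lambda^2+1}{3z+\cfrac{\lambda^2+4}{5z+\cdots}}}.
$$
Its $k$th convergent is a ratio of polynomials of degree $k$, with error $O(z^{-2k-1})$ as $z\to\infty$. The denominators satisfy
$$
D_0=1,\qquad D_1=z-\lambda,\qquad D_{i+1}=(2i+1)zD_i+(\lambda^2+i^2)D_{i-1}.
$$

Write $D_k(z)/(2k-1)!!=\sum_at_az^a$, so that $t_k=1$, and put $D(s)=\sum_at_as^{k-a}$. Then $DE=N+O(s^{2k+1})$ for a polynomial $N$ of degree at most $k$. Necessarily $N=\sum_at_as^{k-a}E_a$. Therefore
$$
(v_+-v_-)\sum_at_a\Phi_a=s^{-k-1}(D-N/E)=O(s^k).
$$
By (10), $\sum_at_aG_{ab}=0$ for every $b\le q$. Hence $B=-t_0=-D_k(0)/(2k-1)!!$, and the recursion at $z=0$ gives the stated products. ∎
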